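\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SL}{\operatorname{SL}}

\title{On asymptotically Hadamard Cayley matrices\\ of finite simple groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a nonabelian finite simple group or a symmetric group of order $n\to\infty$, we find signs for which the signed sum of its left regular representation has all singular values $(1+o(1))\sqrt n$.
For these groups, the asymptotically optimal constant in the group case of the matrix Spencer conjecture is therefore $1$.
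The proof combines Gaussian Cayley matrices with the classification of finite simple groups and a recent theorem on Littlewood polynomials.
\end{abstract}

\section{Introduction}

Given a finite group $G$ of order $n$ with left regular representation $\rho$, each choice of signs $\epsilon\in\{-1,1\}^G$ determines a \textit{signed Cayley matrix}
\[
\rho(\epsilon):=\sum_{g\in G}\epsilon_g\rho(g).
\]
This is an $n\times n$ matrix with entries $\pm1$, so the mean square of its singular values is $n$.
Hence $\|\rho(\epsilon)\|\geq\sqrt n$, with equality exactly when $\rho(\epsilon)$ is a Hadamard matrix.
We ask how close one can come to this bound.

Bandeira, Kunisky, Mixon, and Zeng~\cite{BKMZ} considered these matrices as a test of the matrix Spencer conjecture~\cite{Zouzias,Meka}.
They proved that\footnote{The symbol $\lesssim$ hides a universal constant.} $\min_\epsilon\|\rho(\epsilon)\|\lesssim\sqrt n$ when $G$ is abelian or simple.
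Bandeira and B\"olcskei~\cite{BB} and Akbas and Sra~\cite{AS} then extended this to all finite groups.
For a nonabelian simple group, the signs in~\cite{BKMZ} are random, and they succeed because the irreducible blocks of $\rho(\epsilon)$ behave like large Gaussian matrices.
Such matrices are far from Hadamard, and one might suspect that a simple group has too little commutative structure to allow anything better.
Our main result shows otherwise:

\begin{theorem}
\label{thm.main}
For every $\delta>0$, there exists $n_0$ with the following property.
If $G$ is a nonabelian finite simple group or a symmetric group, and $n:=|G|\geq n_0$, then there exists $\epsilon\in\{-1,1\}^G$ such that every singular value of $\rho(\epsilon)$ lies between $(1-\delta)\sqrt n$ and $(1+\delta)\sqrt n$.
In particular, these groups satisfy
\[
\min_{\epsilon\in\{-1,1\}^G}\bigg\|\sum_{g\in G}\epsilon_g\rho(g)\bigg\|=(1+o(1))\sqrt n.
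\]
\end{theorem}

The theorem has a combinatorial reading.
The set $S:=\{g:\epsilon_g=1\}$ has size $n/2+O(\sqrt n)$, and all nontrivial singular values of its Cayley digraph are $(\frac12+o(1))\sqrt n$.
Comparing Frobenius norms shows that no regular digraph of this order and degree has an asymptotically smaller second singular value.
Moreover, the bound $\|\rho(\epsilon)\rho(\epsilon)^\top-nI\|=o(n)$, applied to a single column, gives
\[
\frac1n\sum_{g\neq1}\bigg(|S\cap gS|-\frac{|S|^2}{n}\bigg)^2=o(n).
\]
Thus $S$ is a difference set up to an error that is, in mean square, of smaller order than the fluctuations of a random set.

Section~2 reviews earlier work and states the results that we import.
In Section~3, we use Gaussian Cayley matrices to reduce Theorem~\ref{thm.main} to a one-sided problem with fractional signs.
Section~4 develops tools for that problem, and Section~5 solves it for each family of groups.
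Section~6 lists what remains open.

\section{The reach of existing methods}

The \textit{Gaussian Cayley matrix} of~\cite{BKMZ} is $\sum_gx_g\rho(g)$, where the $x_g$ are independent standard Gaussian variables.
By Lemma~7 in~\cite{BKMZ}, its complex counterpart decomposes into square matrices with independent Gaussian entries.
With coefficients of unit variance, the singular values of a large block therefore fill the interval $[0,2\sqrt n]$, so this model cannot lead directly to Theorem~\ref{thm.main}.
The discrepancy bounds in~\cite{BB,AS} have unspecified constants, and they do not control the smallest singular value.
Exact constructions are usually unavailable too: the trivial representation shows that $\rho(\epsilon)$ can only be Hadamard if $n$ is a perfect square.

Sharp results are known in some commutative settings.
The first comes from a recent preprint of OpenAI~\cite{OpenAI1}, which disproves the real-sign version of a conjecture of Erd\H os:

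\begin{proposition}
\label{prop.littlewood}
There are polynomials $P_L(z)=\sum_{j=0}^{L-1}\pm z^j$ such that $\max_{|z|=1}|P_L(z)|=(1+o(1))\sqrt L$ as $L\to\infty$ through all integers.
\end{proposition}

The sequel~\cite{OpenAI2} adds a matching lower bound on $|P_L|$.
This gives the conclusion of Theorem~\ref{thm.main} for cyclic groups, and so for the abelian simple groups.
We will only need the upper bound.
Next is Schmidt's solution~\cite{Schmidt} of the Patterson--Wiedemann conjecture:

\begin{proposition}
\label{prop.schmidt}
The groups $\F_2^e$ satisfy $\min_\epsilon\|\rho(\epsilon)\|=(1+o(1))2^{e/2}$ as $e\to\infty$.
\end{proposition}

When no symmetry is required, Alexeev, Jasper, and Mixon~\cite{AJM} constructed sign matrices of every large order with condition number $1+o(1)$.
We use the following rescaling of their Theorem~2:

\begin{proposition}
\label{prop.ajm}
There exists $c>0$ such that for every sufficiently large $m$, some $H\in[-1,1]^{m\times m}$ satisfies $H^\top H=\mu I$ with $(1-m^{-c})m\leq\mu\leq m$.
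\end{proposition}

A natural plan is to write most of $G$ as a product of abelian subgroups and to multiply good signings of the factors.
This nearly works for groups of Lie type of bounded rank.
In general, however, the number of factors is unbounded and the errors accumulate.
For example, the symmetric group is a product of cyclic groups of orders $2,3,\ldots,m$, and a relative loss of $1/j$ on the $j$th factor would already be fatal.
Lemmas~\ref{lem.central} and~\ref{lem.register} are designed to avoid such losses.

We need two more results.
One is the improved noncommutative Khintchine inequality of Bandeira, Boedihardjo, and van Handel~\cite{BBvH}:

\begin{proposition}
\label{prop.bbvh}
Let $A_i\in\mathbb{C}^{d\times d}$ be self-adjoint, and put $\sigma^2:=\|\sum_iA_i^2\|$ and $v^2:=\max_{\|B\|_F=1}\sum_i|\tr(B^*A_i)|^2$.
For independent standard Gaussian variables $x_i$,
\[
\E\Big\|\sum_ix_iA_i\Big\|\lesssim\sigma+\sigma^{1/2}v^{1/2}\log^{3/4}d.
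\]
\end{proposition}

The other concerns $\zeta(G):=\sum_{\pi}d_\pi^{-2}$, where $\pi$ runs over the complex irreducible representations of degree $d_\pi>1$.
It is due to Liebeck and Shalev~\cite{LS}:

\begin{proposition}
\label{prop.zeta}
Nonabelian finite simple groups satisfy $\zeta(G)\to0$ as $|G|\to\infty$.
\end{proposition}

The same holds for symmetric groups, since restricting representations gives $\zeta(S_m)\leq2\zeta(A_m)$ for $m\geq5$.

\section{A reduction using Gaussian Cayley matrices}

We identify $f\colon G\to\R$ with $\sum_gf(g)g\in\R[G]$, and we put $f^*(g):=f(g^{-1})$.
We write $\|f\|$ for the spectral norm of $\rho(f)$.
It equals $\max_\pi\|\pi(f)\|$, and it does not change if $G$ is replaced by a larger group.
The norms $\|f\|_2$ and $\|f\|_\infty$ refer to the coefficients of $f$.
The normalized trace $\tau(f):=f(1)$ satisfies $\tau(f^*f)=\|f\|_2^2$, and so $\|fh\|_2\leq\|f\|\|h\|_2$.

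For a nonempty set $T\subseteq G$, define
\[
\beta(T):=\max_{f\colon T\to[-1,1]}\frac{\|f\|_2^2}{\max\{|T|,\|f\|^2\}}\leq1.
\]
From now on, every object depends on a suppressed index that tends to infinity, and we call $T$ \textit{flat} if $\beta(T)\to1$.
By rescaling, $T$ is flat exactly when it has a \textit{witness}, that is, a function $f\colon T\to[-1,1]$ with $\|f\|^2\leq|T|$ and $\|f\|_2^2=(1-o(1))|T|$.

A witness for $G$ need not be sign-valued, and it may have a kernel.
We repair both defects with the following estimate for weighted Gaussian Cayley matrices.
Applying Proposition~\ref{prop.bbvh} one block at a time is an idea from Lemma~4 in~\cite{BB}.

\begin{lemma}
\label{lem.weighted}
Suppose $G$ has order $n$ and at most two representations of degree $1$.
For every $w\colon G\to[-1,1]$,
\[
\E\bigg\|\sum_{g\in G}w(g)x_g\,g\bigg\|\lesssim\Big(\alpha^{1/4}+\zeta(G)^{1/4}\Big)\sqrt n,
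\qquad
\alpha:=\frac{\|w\|_2^2}{n}.
\]
\end{lemma}

\begin{proof}
Put $X_\pi:=\sum_gw(g)x_g\pi(g)$.
If $d_\pi=1$, then $\E|X_\pi|\leq\sqrt{\alpha n}$.
Otherwise, apply Proposition~\ref{prop.bbvh} to the self-adjoint dilation of $X_\pi$.
Here $\sigma^2=\alpha n$, and $v^2\leq2n/d_\pi$ by Schur orthogonality.
Since $d^{-1/4}\log^{3/4}(2d)$ is bounded, we get $\E\|X_\pi\|\lesssim\alpha^{1/4}\sqrt n$.
Schur orthogonality also shows that $\|X_\pi\|$ is a $\sqrt{n/d_\pi}$-Lipschitz function of $x$.
By Gaussian concentration,
\[
\E\max_{d_\pi>1}\big|\|X_\pi\|-\E\|X_\pi\|\big|
\leq\bigg(\sum_{d_\pi>1}\E\big|\|X_\pi\|-\E\|X_\pi\|\big|^4\bigg)^{1/4}
\lesssim\zeta(G)^{1/4}\sqrt n.
\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem.reduction}
Suppose $G$ has order $n\to\infty$ and at most two representations of degree $1$, and suppose $\zeta(G)\to0$.
If $G$ is flat, then there exists $\epsilon\in\{-1,1\}^G$ such that all singular values of $\rho(\epsilon)$ are $(1+o(1))\sqrt n$.
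\end{lemma}

\begin{proof}
We construct a random unitary element whose mean is close to a normalized witness, truncate its fluctuations, and round.
Fix $\delta\in(0,\frac1{10})$, and take $n$ large in terms of $\delta$.

Let $f$ be a witness for $G$.
The characters of degree $1$ are real, and by adding $O(n^{-1/2})$ multiples of them to $f$, we arrange that each maps $f$ to $\sqrt n$.
Then $\|f\|_\infty\leq1+o(1)$, while still $\|f\|\leq\sqrt n$ and $\|f\|_2^2=(1-o(1))n$.
Take a polar decomposition $f=\sqrt n\,us$ in $\R[G]$, with $uu^*=1$ and $0\preceq s\preceq1$.
Note that $\tau(1-s)\leq\tau(1-s^2)=o(1)$.

\medskip
\noindent
\textbf{Step 1:} A random unitary with mean close to $s$.
Let $\mathcal{E}(h):=\frac1n\sum_gghg^{-1}$ denote the projection onto the center of $\R[G]$.
By functional calculus, define commuting positive semidefinite elements
\[
y:=-\log\max\{s,\delta\},\qquad
t:=\mathcal{E}(y),\qquad
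a:=\bigg(\frac{2(y+\delta)}{2t+\delta}\bigg)^{1/2},\qquad
b:=y^{1/2}.
\]
Then $\|a\|,\|b\|=O_\delta(1)$.
Since $y\preceq(1-s)/\delta$, we also have $\|b\|_2=o(1)$.
Put
\[
Z:=\frac1{\sqrt n}\sum_{g\in G}x_g\,g,\qquad A:=aZb-bZ^*a,\qquad K:=-\tfrac12\E A^2.
\]
We have $A^*=-A$, and so $K\succeq0$.
Lemma~\ref{lem.weighted} and Gaussian concentration give $\E\|Z\|^3\lesssim1$.

To compute $K$, note that $\E ZhZ^*=\E Z^*hZ=\mathcal{E}(h)$.
By Schur orthogonality, $\pi(\E ZhZ)$ vanishes unless $\pi$ is self-dual, in which case its norm is $\|\pi(h)\|/d_\pi$.
Now $b$ vanishes in the representations of degree $1$, and all other degrees are at least $\zeta(G)^{-1/2}$.
It follows that $\E\,aZbaZb$ and its adjoint have norm $o(1)$.
Up to such an error, $K$ equals
\[
\frac{a^2\mathcal{E}(b^2)+b^2\mathcal{E}(a^2)}2
=\frac{(y+\delta)t+y(t+\delta)}{2t+\delta}
=y+\frac{\delta t}{2t+\delta}.
\]
Thus $\|e^{-K}-e^{-y}\|\leq\|K-y\|\leq\delta$, and so $\|e^{-K}-s\|\leq2\delta$.

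Take independent copies $A_1,\ldots,A_N$ of $A$, and define the unitary element
\[
U:=e^{A_1/\sqrt N}\cdots e^{A_N/\sqrt N}.
\]
Taylor's formula gives $\|\E e^{A/\sqrt N}-e^{-K/N}\|=O_\delta(N^{-3/2})$.
Both elements are contractions, so $\|\E U-e^{-K}\|=O_\delta(N^{-1/2})$.
We may therefore fix $N=N(\delta)$ such that
\begin{equation}
\label{eq.mean}
\|\E U-s\|\leq3\delta.
\end{equation}

\medskip
\noindent
\textbf{Step 2:} Truncation.
View $F:=\sqrt n\,u(U-\E U)$ as a smooth function of the underlying standard Gaussian vector $x\in\R^{Nn}$.
For skew-adjoint elements, $\|e^B-e^{B'}\|_2\leq\|B-B'\|_2$.
It follows that $F$ is $\Lambda$-Lipschitz into $(\R^G,\|\cdot\|_2)$, with $\Lambda:=2\|a\|\|b\|=O_\delta(1)$.
It also follows that $\|U-1\|_2\leq\sum_j\|A_j\|_2/\sqrt N$.
Since $\|A\|_2\leq2\|a\|\|Z\|\|b\|_2$, we obtain
\begin{equation}
\label{eq.small}
\E\|F\|_2^2\leq n\,\E\|U-1\|_2^2=o(n).
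\end{equation}

Choose a smooth $\psi\colon\R\to\R$ that vanishes on $[-\delta,\delta]$ and satisfies $0\leq\psi'\leq1$ and $|\psi(\xi)-\xi|\leq2\delta$ for all $\xi$.
We apply $\psi$ to $F$ coefficientwise.
The Maurey--Pisier inequality (Theorem~2.2 in~\cite{Pisier}) states that $\E\|\Phi(x)-\E\Phi\|\leq\frac\pi2\E\|D\Phi(x)x'\|$ for every smooth Lipschitz map $\Phi$ into a finite-dimensional normed space, where $x'$ is an independent copy of $x$.
Writing $\odot$ for the coefficientwise product, this gives
\[
\E\|\psi(F)-\E\psi(F)\|\leq\frac\pi2\,\E\big\|\psi'(F(x))\odot DF(x)x'\big\|.
\]
Given $x$, the vector $DF(x)x'$ is centered Gaussian with covariance at most $\Lambda^2I$.
By Jensen's inequality, the right-hand side can only grow if we add an independent Gaussian vector that makes this covariance equal to $\Lambda^2I$.
We then apply Lemma~\ref{lem.weighted} with $w:=\psi'(F(x))$, for which $\|w\|_2^2\leq\|F(x)\|_2^2/\delta^2$.
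In view of \eqref{eq.small}, we conclude that $\E\|\psi(F)-\E\psi(F)\|=o(\sqrt n)$.

Fix an outcome for which this norm is at most $\delta\sqrt n$, and put
\[
f_1:=f+\big(F-\psi(F)\big)-\E\big(F-\psi(F)\big).
\]
Then $\|f_1\|_\infty\leq1+5\delta$.
Since $\E F=0$, we have
\[
f_1-\sqrt n\,uU=\sqrt n\,u(s-\E U)-\big(\psi(F)-\E\psi(F)\big),
\]
which has norm at most $4\delta\sqrt n$ by \eqref{eq.mean}.
Hence $f_2:=f_1/(1+5\delta)$ takes values in $[-1,1]$ and satisfies $\|f_2-\sqrt n\,uU\|\leq9\delta\sqrt n$.
In particular, $n-\|f_2\|_2^2\lesssim\delta n$.

\medskip
\noindent
\textbf{Step 3:} Rounding.
Draw independent signs with $\E\epsilon_g=f_2(g)$, and let $\epsilon'$ be an independent copy of $\epsilon$.
Then $w:=|\epsilon-\epsilon'|/2$ satisfies $\E\|w\|_2^2\lesssim\delta n$.
Symmetrization, comparison of random signs with Gaussians, and Lemma~\ref{lem.weighted} give
\[
\E\|\epsilon-f_2\|\leq\E\|\epsilon-\epsilon'\|\lesssim\E\bigg\|\sum_{g\in G}w(g)x_g\,g\bigg\|\lesssim\delta^{1/4}\sqrt n.
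\]
So for some $\epsilon$, the matrix $\rho(\epsilon)$ is within $O(\delta^{1/4}\sqrt n)$ of $\sqrt n$ times an orthogonal matrix.
Since $\delta$ was arbitrary, the result follows.
\end{proof}

\section{Constructions of flat sets}

Call a product $T_1\cdots T_L$ of subsets of a group \textit{injective} if it has $|T_1|\cdots|T_L|$ elements.
We use the following three consequences of the definition of $\beta$ without comment.
\begin{itemize}
\item
An injective product satisfies $\beta(T_1\cdots T_L)\geq\beta(T_1)\cdots\beta(T_L)$, as one sees by multiplying the optimizers in $\R[G]$.
\item
If $T\subseteq T'$, then $\beta(T')\geq\beta(T)|T|/|T'|$.
\item
If a homomorphism $\varphi$ is injective on $T$, then $\beta(\varphi(T))\geq\beta(T)$.
\end{itemize}
Our starting point is a list of known examples.

\begin{lemma}
\label{lem.basic}
Let $Q$ be a prime power.
\begin{itemize}
\item[(a)]
A progression $\{1,x,\ldots,x^{L-1}\}$ of $L\to\infty$ distinct elements is flat.
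\item[(b)]
An elementary abelian group of order $Q\to\infty$ is flat.
If $Q$ is odd or a square, then it satisfies $\beta\geq1-1/Q$.
\item[(c)]
A cyclic group of order $Q-1$ satisfies $\beta\geq1-2/Q$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), take $P_L(x)$ from Proposition~\ref{prop.littlewood}.
For (b) with $Q$ odd, take the quadratic character $\eta$ of $\F_Q$, with $\eta(0):=0$.
Its additive Fourier coefficients are Gauss sums, of modulus at most $\sqrt Q$.
If $Q$ is an even square, take the bent function $(-1)^{x\cdot y}$, and for other even $Q$, use Proposition~\ref{prop.schmidt}.
For (c), identify the group with $\F_Q^\times$.
Take $(-1)^{\operatorname{Tr}x}$ if $Q$ is even, and $\eta(1-x)$ if $Q$ is odd, as in~\cite{Sidelnikov}.
The multiplicative Fourier coefficients are Gauss or Jacobi sums, again of modulus at most $\sqrt Q$.
\end{proof}

Call $f_1,\ldots,f_k\in\R[G]$ \textit{orthogonal} if $f_if_j^*=f_i^*f_j=0$ whenever $i\neq j$.
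In this case $\|\sum_if_i\|=\max_i\|f_i\|$.
In an abelian group, orthogonality means that the Fourier transforms have disjoint supports.
For an odd prime power $k$, an example on $\F_k^2$ is the family
\begin{equation}
\label{eq.lines}
h_t(u,v):=\eta(v-tu)\quad(t\in\F_k),\qquad\|h_t\|^2=k^3,\qquad\|h_t\|_2^2=k^2-k.
\end{equation}
Indeed, the Fourier transforms are supported on distinct lines through the origin, and they vanish at the origin.

Placing orthogonal functions on different cosets goes back to the difference sets of McFarland~\cite{McFarland} and Dillon~\cite{Dillon}.
The next lemma is an approximate version, in which a progression lets us adjust the number of cosets.

\begin{lemma}
\label{lem.central}
Let $R\leq G$ be an elementary abelian $p$-group, and let $x\in G$ centralize $R$ and have order $M$ modulo $R$.
Let $Y$ be a union of left cosets of $\langle x\rangle R$ inside the centralizer of $R$, and put $\nu:=|Y|/|R|$.
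Suppose that $\nu\to\infty$ and $\nu^3\leq|R|$.
If either $\nu$ is a power of $p$ or $M/p^2\to\infty$, then $Y$ is flat.
\end{lemma}

\begin{proof}
If $\nu$ is a power of $p$, put $k:=\nu$ and $L:=1$.
Otherwise, let $k$ be the largest power of $p$ that is at most $\nu/\sqrt M$, and put $L:=\lceil\nu/k\rceil$.
In this second case, $k\geq\sqrt M/p\to\infty$ and $\sqrt M\leq L\leq p\sqrt M+1=o(M)$.
In both cases, $kL=(1+o(1))\nu$, and the progression $J:=\{1,x,\ldots,x^{L-1}\}$ has a witness $P$.

Each coset of $\langle x\rangle R$ contains $\lfloor M/L\rfloor$ disjoint left translates of $JR$.
Thus $Y$ contains disjoint sets $y_1JR,\ldots,y_{k'}JR$ with $k'\leq k$ and $k'L=(1-o(1))\nu$.

Write $R=R_0\times R_1$, where $R_0\cong\F_k^2$ if $p$ is odd and $R_0\cong\F_k$ if $p=2$.
Then $|R_1|\geq\nu$, so $R_1$ has a witness $h$.
There are orthogonal functions $h_1,\ldots,h_k\colon R_0\to[-1,1]$ with
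\[
\|h_i\|^2=k|R_0|,\qquad\|h_i\|_2^2\geq(1-1/k)|R_0|.
\]
For odd $p$ these are given by \eqref{eq.lines}, and for $p=2$ they are the characters of $R_0$.
Put
\[
f:=\sum_{i=1}^{k'}y_iPh_ih.
\]
The summands take values in $[-1,1]$ and have disjoint supports in $Y$, so $\|f\|_2^2=(1-o(1))k'L|R|=(1-o(1))|Y|$.
They are also orthogonal, since every $h_i$ commutes with all of the factors.
Therefore $\|f\|^2\leq Lk|R|=(1+o(1))|Y|$.
\end{proof}

Lemma~\ref{lem.central} needs a commuting subgroup that is larger than the rest of the set.
The next lemma shows that a suitable \textit{nonabelian} subgroup can be far smaller.
Its group algebra is almost a single matrix algebra, and inside that algebra we run a recursion of Golay--Rudin--Shapiro type~\cite{Golay,Rudin}.
Given a power $q$ of $2$ and a positive integer $b$, put
\[
\Gamma:=(\F_q\rtimes\F_q^\times)^b,\qquad D:=(q-1)^b.
\]

\begin{lemma}
\label{lem.register}
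Suppose $b=o(q)$.
Let $T=T_1\cdots T_L$ be an injective product of arbitrary subsets of a finite group $C$, where $2\leq L\leq D^{o(1)}$ and $D^{3/5}\leq|T_i|\leq D^{4/5}$ for every $i$.
Then $\Gamma\times T$ is a flat subset of $\Gamma\times C$.
\end{lemma}

\begin{proof}
We work with $D\times D$ matrices over $\R[C]$, indexed by $0,\ldots,D-1$.
Write such a matrix as $B=\sum_{w\in C}B(w)w$ with $B(w)\in\R^{D\times D}$, and let $\|B\|$ denote the spectral norm of $\sum_wB(w)\otimes\rho(w)$.
The normalized trace is $\tau(B):=\tr B(1)/D$.
We claim there exists $B$ supported on $T$ such that
\begin{itemize}
\item[(i)]
every $B(w)$ has entries in $[-1,1]$ and at most one nonzero row, and
\item[(ii)]
$\|B\|^2\leq|T|$ and $\sum_w\|B(w)\|_F^2=(1-o(1))D|T|$.
\end{itemize}

Fix $i$, and write $T_i=\{t_0,\ldots,t_{m_i-1}\}$ and $\ell_i:=\lfloor D/m_i\rfloor$.
Take $H$ of order $m_i$ from Proposition~\ref{prop.ajm}, and define
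\[
B_i:=\sum_{a=0}^{\ell_i-1}\ \sum_{h,j=0}^{m_i-1}H_{hj}\;e_{h\ell_i+a}\,e_{am_i+j}^\top\;t_h.
\]
Up to permuting rows and multiplying them by group elements, this is a direct sum of $\ell_i$ copies of $H$ and a zero matrix.
Hence $V_i:=B_i/\sqrt{m_i}$ is a contraction with
\[
\tau(1-V_i^*V_i)\leq m_i/D+m_i^{-c}.
\]

Call the sets $[h\ell_2,(h+1)\ell_2)$ with $0\leq h<m_2$ \textit{short intervals}, and the sets $[am_1,(a+1)m_1)$ with $a\geq0$ \textit{long intervals}.
Let $\Pi$ be the coordinate projection onto the union of those short intervals that lie inside a single long interval.
It discards at most $m_2+\ell_2D/m_1\leq2D^{4/5}$ coordinates.
We put
\[
B:=B_1\Pi B_2B_3\cdots B_L.
\]

Since the product $T$ is injective, $B(w_1\cdots w_L)=B_1(w_1)\Pi B_2(w_2)\cdots B_L(w_L)$ for $w_i\in T_i$.
Each factor has entries in $[-1,1]$ and at most one nonzero entry in each column, and so the product does too.
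The nonzero rows of $B_2(w_2)$ lie in one short interval, so those of $\Pi B_2(w_2)$ lie in one long interval.
The columns of $B_1(w_1)$ in a long interval are all supported on the same row.
This proves (i).

The norm bound in (ii) is immediate.
Any two contractions $V,W$ satisfy
\[
\tau(1-W^*V^*VW)=\tau(1-W^*W)+\tau\big(W^*(1-V^*V)W\big)\leq\tau(1-W^*W)+\tau(1-V^*V).
\]
Consequently $\tau(1-B^*B/|T|)\leq(L+2)D^{-1/5}+LD^{-3c/5}=o(1)$, which completes (ii).

It remains to transfer $B$ to the group.
The doubly transitive group $\F_q\rtimes\F_q^\times$ acts absolutely irreducibly on the functions on $\F_q$ of mean zero.
Since $q$ is even, it acts by signed permutations in the basis of nontrivial additive characters.
Taking tensor products gives an absolutely irreducible representation $\lambda$ of $\Gamma$ by $D\times D$ signed permutation matrices.
Moreover, $|\Gamma|=(1-1/q)^{-b}D^2=(1+o(1))D^2$.
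Define
\[
f(\gamma,w):=\tr\big(\lambda(\gamma)^\top B(w)\big).
\]
By (i), this is an entry of $B(w)$ up to sign, so $|f|\leq1$.
By Schur orthogonality, $\sum_\gamma f(\gamma,w)\pi(\gamma)$ equals $\frac{|\Gamma|}DB(w)$ if $\pi=\lambda$, and it vanishes for every other irreducible representation $\pi$ of $\Gamma$.
Thus (ii) gives
\[
\|f\|^2=\frac{|\Gamma|^2}{D^2}\|B\|^2\leq(1+o(1))|\Gamma||T|,
\qquad
\|f\|_2^2=\frac{|\Gamma|}{D}\sum_w\|B(w)\|_F^2=(1-o(1))|\Gamma||T|.
\qedhere
\]
\end{proof}

\section{Flatness of simple groups}

For each family of groups, we cover all but a vanishing fraction of the group by an injective product of flat sets.

\begin{lemma}
\label{lem.alternating}
The groups $A_m$ and $S_m$ are flat as $m\to\infty$.
\end{lemma}

\begin{proof}
Let $G$ be either group.
Let $q$ be the largest power of $2$ that is at most $m^{1/5}$, and put $b:=\lfloor m^{1/10}\rfloor$.
The group $\Gamma$ acts faithfully by even permutations on $b$ disjoint copies of $\F_q$.
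So we may view it as a subgroup of $G$ supported on a set $\Omega$ of $r:=bq\leq m^{3/10}$ points.
Let $C$ be the pointwise stabilizer of $\Omega$ in $G$.

Put $s:=\lceil3(r+1)\log_3m\rceil$, and take an odd integer $M\sim\log m$.
Outside $\Omega$, choose $s$ cycles of length $3$ and one cycle $x$ of length $M$, all disjoint.
Let $R\cong\F_3^s$ be generated by the $3$-cycles, and put $K:=\langle x\rangle\times R\leq C$.

There is a chain of subgroups from $C$ down to $K$ with all indices at most $m^M=D^{o(1)}$.
Indeed, for $j=1,\ldots,s+1$, take the group generated by the first $j$ cycles and the pointwise stabilizer in $C$ of their supports.
Then fix the remaining points one at a time.
Multiplying right transversals along this chain gives an injective product $T$ such that $C=KT$ is also injective.
Here $\log|T|\sim m\log m$, while $\log D$ has order $m^{1/10}\log m$.
We may therefore merge consecutive transversals to write $T=T_1\cdots T_L$ with $2\leq L\leq m$ and $|T_i|=D^{0.7+o(1)}$.
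By Lemma~\ref{lem.register}, the set $\Gamma T$ is flat.

Call a left coset $g\Gamma C$ \textit{good} if $g(\Omega)$ avoids the support of $R$.
The fraction of cosets that are not good is at most $3sr/m=o(1)$.
A good coset has a representative that fixes the support of $R$ pointwise: keep the values of $g$ on $\Omega$, and use the remaining points to correct the parity.
Let $Y_0$ consist of one such representative for each good coset, and put $Y:=Y_0K$.
Then $Y$ centralizes $R$, and $M\leq|Y|/|R|\leq m^{r+1}\leq|R|^{1/3}$.
By Lemma~\ref{lem.central}, $Y$ is flat.
Finally, since $\Gamma$ commutes with $K$, the product $Y\cdot\Gamma T$ is injective and equals the union of the good cosets.
\end{proof}

For the structure of groups of Lie type, we refer to Chapters~8, 13, and~14 of~\cite{Carter} and to Sections~2.3 and~2.4 of~\cite{GLS}.

\begin{lemma}
\label{lem.bounded}
Simple groups of a fixed Lie type and rank over $\F_q$ are flat as $q\to\infty$.
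\end{lemma}

\begin{proof}
Let $UH$ be a Borel subgroup, with $U$ unipotent and $H$ diagonal, and let $U^-\cong U$ be the opposite unipotent subgroup.
The product $U^-HU$ is injective, and it is a translate of the largest Bruhat cell.
There are boundedly many other cells, each smaller by a factor of at least $q$.
So it suffices to show that $H$ and $U$ are flat.

The group $H$ is the quotient, by a subgroup of bounded order, of a direct product of boundedly many cyclic groups $\langle x_i\rangle$ of order at least $q-1$.
In $H$, the order of $x_i$ modulo $\langle x_1,\ldots,x_{i-1}\rangle$ therefore tends to infinity.
Thus $H$ is an injective product of boundedly many long progressions, and Lemma~\ref{lem.basic}(a) applies.

The group $U$ is an injective product of boundedly many root subgroups $X$.
If $X$ is the additive group of a field, then Lemma~\ref{lem.basic}(b) applies.
Otherwise, $X$ is isomorphic to a maximal unipotent subgroup of ${}^2B_2(q)$, ${}^2G_2(q)$, or $\operatorname{SU}_3(q)$.
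The multiplication laws are listed in Proposition~13.6.4 of~\cite{Carter}.
In the unitary case, writing $\bar a:=a^q$, we may take
\[
X=\{(a,b)\in\F_{q^2}^2:b+\bar b=a\bar a\},\qquad(a,b)(a',b')=(a+a',b+b'+\bar aa').
\]
Then $A:=\{(a,b)\in X:a\in\F_q\}$ is an abelian normal subgroup of index $q$.

\medskip
\noindent
\textbf{Case I:} ${}^2B_2(q)$.
The center of $X$ is an elementary abelian $2$-group of order $q$ and index $q$.
Assign coset representatives $x_\chi$ to its characters $\chi$ bijectively, and put $f:=\sum_\chi x_\chi\chi$.
Then $f$ is sign-valued and its summands are orthogonal, so $\|f\|^2=q^2=|X|$.

\medskip
\noindent
\textbf{Case II:} $\operatorname{SU}_3(q)$ with $q=2^e$.
For $(a,b)\in A$, we have $(a,b)^2=(0,a^2)$.
Hence $A\cong(\Z/4)^e$, and its subgroup of squares is the center $Z$ of $X$.
For each nontrivial character $\chi$ of $Z$, we have $A/\ker\chi\cong\Z/4\times\F_2^{e-1}$.
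Take the tensor product of $(1,1,-1,-1)$ with a witness for $\F_2^{e-1}$, and pull it back to a function $h_\chi$ on $A$.
Then $zh_\chi=\chi(z)h_\chi$ for $z\in Z$, and
\[
\|h_\chi\|^2\leq(q/2)^2\cdot8\cdot(q/2)=q^3,\qquad\|h_\chi\|_2^2=(1-o(1))q^2.
\]
Choose elements $x_\chi$ in distinct cosets of $A$.
Since $Z$ is central, the $q-1$ functions $x_\chi h_\chi$ are orthogonal, and their sum is a witness for $X$.

\medskip
\noindent
\textbf{Case III:} ${}^2G_2(q)$, or $\operatorname{SU}_3(q)$ with $q$ odd.
In both cases, $X$ has a normal subgroup $A\cong\F_q^2$ and coset representatives $\{x_t\}_{t\in\F_q}$ such that
\[
x_t(u,v)x_t^{-1}=(u,v+tu).
\]
For ${}^2G_2(q)$, this is read off from the multiplication law, with $A=\{x(0,u,v)\}$ and $x_t=x(t,0,0)$ in Carter's coordinates.
For $\operatorname{SU}_3(q)$, choose $\theta\neq0$ with $\bar\theta=-\theta$, identify $(u,v)$ with $(u,u^2/2+v\theta)\in A$, and let $x_t$ have first coordinate $-t\theta/2$.
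The functions \eqref{eq.lines} then satisfy $x_th_t=h_{2t}x_t$.
Since $t\mapsto2t$ is a bijection, the functions $x_th_t$ are orthogonal.
Their sum $f$ has $\|f\|^2=q^3$ and $\|f\|_2^2=q^3-q^2$, so it is a witness for $X$.
\end{proof}

For large rank and small $q$, the largest Bruhat cell is a vanishing fraction of the group.
We replace it with a factorization built from Singer cycles.
Related factorizations appear in the study of logarithmic signatures~\cite{SSM}.

\begin{lemma}
\label{lem.frames}
Let $e_1,\ldots,e_m$ be a basis of $\F_Q^m$, and let $z$ divide $Q-1$.
Suppose $1\leq r\leq s\leq m-r$ and $s2^{-r}\to0$.
There is a flat set $T\subseteq\SL_m(Q)$ of size $(1-o(1))Q^{sm}/z$ such that the tuples $(te_1,\ldots,te_s)$ with $t\in T$ are distinct, even up to multiplication by a $z$th root of unity.
\end{lemma}

\begin{proof}
Choose $a\in\{r-1,r\}$ such that $m-a$ is even.
For $j\leq s$, let $E_j$ be the span of $e_j,\ldots,e_{j+a-1}$, and let $E_j'$ be the span of the other basis vectors.
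Identify $E_j$ with $\F_{Q^a}$.
Let $C_j\cong\F_{Q^a}^\times$ act on $E_j$ by multiplication, scale $e_{j+a}$ so that the determinant is $1$, and fix the remaining basis vectors.
Let $N_j\cong E_j'$ consist of the maps that send $e_j$ into $e_j+E_j'$ and fix all other basis vectors.

Both groups fix $e_1,\ldots,e_{j-1}$.
For $c\in C_j$ and $u\in N_j$, the $E_j$-component of $cue_j$ is $ce_j$, and so $cue_j$ determines first $c$ and then $u$.
Let $C_1'$ be the progression of length $(Q^a-1)/z$ in a generator of $C_1$.
It contains one element from each coset of the $z$th roots of unity.
Put
\[
T:=C_1'N_1C_2N_2\cdots C_sN_s.
\]
Given $(te_1,\ldots,te_s)$ up to a $z$th root of unity, the first vector determines that root and the first two factors of $t$.
The later vectors then determine the other factors in turn.
So the product is injective, the tuples are distinct, and $|T|=(1-Q^{-a})^sQ^{sm}/z$.
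Finally, $|N_j|=Q^{m-a}\geq Q^r$ is a square, so Lemma~\ref{lem.basic} gives
\[
\beta(T)\geq(1-o(1))(1-2Q^{1-r})^s(1-Q^{-r})^s=1-o(1).
\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem.classical}
Simple classical groups of dimension $d\to\infty$, over arbitrary finite fields, are flat.
\end{lemma}

\begin{proof}
Write the group as $\tilde G/Z$, where $\tilde G$ is one of $\SL(V)$, $\operatorname{Sp}(V)$, $\operatorname{SU}(V)$, $\Omega(V)$ with $V=\F_Q^d$, and $Z$ is its group of scalars.
Put $z:=|Z|$, and let $p$ be the characteristic.
We may assume that any form has trivial radical, since odd-dimensional orthogonal groups in characteristic $2$ are isomorphic to symplectic groups.
See~\cite{Taylor} for the standard facts used below.

Let $m$ be the Witt index, or $\lfloor d/2\rfloor$ in the linear case.
Put $r:=\lfloor\sqrt d\rfloor$ and $s:=m-r$, so that $d-2s\leq2r+2$.
If there is a form, write $V=E\oplus V_0\oplus F$.
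Here $E$ and $F$ are totally singular with dual bases $e_1,\ldots,e_m$ and $f_1,\ldots,f_m$, and $V_0=(E+F)^\perp$ has dimension $d_0\leq2$.
In the linear case, take any basis $e_1,\ldots,e_d$.
Let $W$ be the span of $e_1,\ldots,e_s$.
Let $W^\circ$ be $W^\perp$ if there is a form, and the span of $e_1,\ldots,e_{d-s}$ in the linear case.
Define
\begin{align*}
K&:=\{g\in\tilde G:g\text{ acts trivially on }W\text{ and on }V/W^\circ\},\\
R&:=\{g\in\tilde G:g\text{ acts trivially on }W^\circ\text{ and on }V/W\}.
\end{align*}

The map $g\mapsto g-1$ embeds $R$ in $\operatorname{Hom}(V/W^\circ,W)$, so $R$ is an elementary abelian central subgroup of $K$.
Its image consists of all, all symmetric, all skew-Hermitian, or all alternating $s\times s$ matrices, so $|R|\geq Q^{s(s-1)/2}$.
An element of $K$ is determined modulo $R$ by its actions on $W^\circ$ and $V/W$, so $|K:R|\leq Q^{2d(d-2s)}$.
Thus $|K:R|^3\leq|R|$ for large $d$.
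Furthermore, $K$ contains a copy of $\SL_r(Q)$ acting on the span of $e_{s+1},\ldots,e_m$, and hence an element of order $Q^{r-1}-1$.
This is coprime to $p$, so it is also the order modulo $R$.
By Lemma~\ref{lem.central}, $K$ is flat.

It remains to find a flat set of size $(1-o(1))|\tilde G:K|/z$ whose elements lie in distinct left cosets of $ZK$.
Indeed, since $Z\cap K=1$, its product with $K$ then maps injectively onto almost all of $\tilde G/Z$.

\medskip
\noindent
\textbf{Case I:} $\tilde G$ is linear.
Here $K$ is the stabilizer of $e_1,\ldots,e_s$ and of the last $s$ coordinate functionals.
These functionals vanish on $W$, so $|\tilde G:K|\leq Q^{sd+s(d-s)}$.
Take $T\subseteq\SL(V)$ from Lemma~\ref{lem.frames}.
Apply the lemma again, with $z=1$, to the dual of the span of $e_{s+1},\ldots,e_d$, using a basis that begins with those $s$ functionals.
This gives a flat set $T'\subseteq\tilde G$ of size $(1-o(1))Q^{s(d-s)}$ that fixes $W$ pointwise.
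The coset $tt'ZK$ determines $t$ through the images of the vectors, and then $t'$ through the images of the functionals.
So $TT'$ is the desired set.

\medskip
\noindent
\textbf{Case II:} $\tilde G$ preserves a form.
Now $K$ is the stabilizer of $e_1,\ldots,e_s$.
Put $\kappa:=1$, $\sqrt Q$, or $Q$ in the symplectic, unitary, or orthogonal case, respectively.
A nondegenerate space of dimension $d'$ has at most $Q^{d'}/\kappa+Q^{d'/2}$ singular vectors.
Once the images of $e_1,\ldots,e_j$ are chosen and span $W_j$, the image of $e_{j+1}$ must lie over a singular vector of $W_j^\perp/W_j$.
Therefore
\begin{equation}
\label{eq.index}
|\tilde G:K|\leq\prod_{j=0}^{s-1}Q^j\cdot\frac{Q^{d-2j}}\kappa(1+Q^{1-r})=(1+o(1))\,Q^{sd-s(s-1)/2}\kappa^{-s}.
\end{equation}

Let $U\leq\tilde G$ be the unipotent radical of the stabilizer of $F$.
It acts trivially on $F$, $F^\perp/F$, and $V/F^\perp$, and it has order $Q^{md_0+m(m+1)/2}\kappa^{-m}$.
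Let $W'$ be the span of $f_1,\ldots,f_s$, and let $N$ be the kernel of the action of $U$ on $W'^\perp/W'$.
The image of this action is the analogous group for Witt index $r$, and so
\begin{equation}
\label{eq.N}
|N|=Q^{s(d-m)-s(s-1)/2}\kappa^{-s}.
\end{equation}
The elements of $N$ that act trivially on $F^\perp$ form an elementary abelian central subgroup of index at most $|\operatorname{Hom}(V_0,W')|\leq Q^{2s}$.
Shrink this subgroup until its index is exactly $Q^{2s}$.
Then Lemma~\ref{lem.central}, with $x=1$, shows that $N$ is flat.

An element of $N$ that fixes $e_1,\ldots,e_s$ acts trivially on $W+W'$ and on $(W+W')^\perp\cong W'^\perp/W'$, so it is the identity.
Embed $\SL(E)$ in $\tilde G$ so that it preserves $F$ and fixes $V_0$, and take $T\subseteq\SL(E)$ from Lemma~\ref{lem.frames}.
For $t\in T$ and $u\in N$, the $E$-component of $tue_i$ is $te_i$.
Hence the coset $tuZK$ determines $t$, and then $u$.
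By \eqref{eq.index} and \eqref{eq.N}, $TN$ is the desired set.
\end{proof}

All of the pieces are now in place.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Suppose the theorem fails for some $\delta$ along a sequence of groups with $n\to\infty$.
By the classification of finite simple groups, we may pass to a subsequence that consists of alternating or symmetric groups, of groups of a fixed Lie type and rank, or of classical groups whose dimension tends to infinity.
These groups are flat by Lemmas~\ref{lem.alternating}, \ref{lem.bounded}, and~\ref{lem.classical}, respectively.
They have at most two representations of degree $1$, and $\zeta(G)\to0$ by Proposition~\ref{prop.zeta} and the remark after it.
Lemma~\ref{lem.reduction} then gives a contradiction.
\end{proof}

\section{Discussion}

For large simple groups, the trivial lower bound $\sqrt n$ on the norm of a signed Cayley matrix is asymptotically attained.
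Gaussian Cayley matrices do not attain it themselves, but they supply the correction that turns an algebraic one-sided construction into an almost Hadamard matrix.

We expect the conclusion of Theorem~\ref{thm.main} to hold for every sequence of finite groups with $n\to\infty$, but we have not proved this.
General $p$-groups of odd order are the main obstacle to our approach.
They need not have the large central subgroups required by Lemma~\ref{lem.central} or the commuting matrix algebra required by Lemma~\ref{lem.register}, and they do not satisfy the hypotheses of Lemma~\ref{lem.reduction}.

Even for simple groups, several questions remain.
Our proof gives no rate of convergence, since we use Propositions~\ref{prop.littlewood} and~\ref{prop.schmidt} in qualitative form.
Our signs need not satisfy $\epsilon_g=\epsilon_{g^{-1}}$, and a symmetric version would give undirected Cayley graphs of density $1/2$ with asymptotically optimal eigenvalues.
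Finally, it would be interesting to find a construction that avoids the classification.

\end{document}
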